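\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ly}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\He}{He}

\title{Sharp Rates of Augmented Lagrangian Sketching Methods\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of \textit{Augmented Lagrangian Sketching} (ALS) for consistent linear systems. Morshed bounded the relative mean-square error of ALS after $k$ steps by $(1-\mu)^k$. We replace $\mu$ by a constant $\nu\in[\mu,\sqrt{\mu}]$. For every system, sketch distribution and fixed penalty, we prove that the worst-case error is at most $2(1-\nu)^k$ and at least $\max\{1-2\nu k,\,(1-56p\nu)_+^{2k}\}$, where $p$ is the sketch size. Thus halving the error takes $\Theta(1/\nu)$ steps, with absolute constants. The linear dependence on $p$ in the last bound is necessary. The constant $\nu$ can be of order $\sqrt{\mu}$, so ALS can be quadratically faster than both its previous guarantee and \textit{Penalty Sketching}. We bound $\nu$ explicitly through a Schur complement. When every sketch keeps its own multiplier, ALS attains the rate of \textit{Sketch \& Project} up to a constant for all nondecreasing penalties above an explicit threshold. For the resulting Kaczmarz method, the product of the condition number and the inverse penalty in the known complexity becomes their sum, and this is tight. We also improve the bound for the Ces\`aro average from $1/(\mu k)$ to $6/(\nu k)^2$.
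\end{abstract}

\section{Introduction}
Let $Ax=b$ be a consistent system with $A\in\R^{m\times n}$, let $B\succ0$, and let $x_0\in\R^n$. We study randomized methods for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \|x-x_0\|_B^2\quad\text{subject to}\quad Ax=b .
\end{equation}
At each step, such a method draws a matrix $S\in\R^{m\times p}$ and uses only the equations $S^\top Ax=S^\top b$. \textit{Sketch \& Project} (SP) enforces them exactly. \textit{Penalty Sketching} (PS) penalizes their violation with a weight $\rho$, which keeps the inner problem well conditioned. \textit{Augmented Lagrangian Sketching} (ALS) also carries a multiplier $z_k\in\R^p$ from one step to the next.

Morshed \cite{ALS} introduced the PS and ALS frameworks. The main theorem of that paper states that, under a nondegeneracy assumption, the primal--dual squared error $\V_k$ of ALS satisfies
\begin{equation}\label{eq:old}
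\E[\V_k]\le(1-\mu)^k\,\V_0,\qquad \mu=\min\{\mu_x,\mu_z\}.
\end{equation}
Here $\mu_x$ is, within a factor of two, the rate of PS, and $\mu_z$ is its dual counterpart. Hence \eqref{eq:old} can never show a benefit from the multiplier. We find the true rate of ALS and show that the benefit can be quadratic.

\subsection{Related Works}
\paragraph{Sketch \& Project and Its Regularizations.}
Strohmer and Vershynin \cite{SV} proved linear convergence of the randomized Kaczmarz method, and Gower and Richt\'arik \cite{GR} extended this to SP. Regularized block projections, which are PS steps, were studied more recently in \cite{Kpp,ReBlocK}. Derezi\'nski and Dong \cite{DD1,DD2} obtained last-iterate rates free of condition numbers, reaching the optimal $\mathcal O(1/k)$. Their theorems concern symmetric random contractions, whereas the ALS step is not symmetric. Methods with Nesterov momentum \cite{Acc,Kpp} can outperform SP. They are different algorithms, and we make no claim about them.

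\paragraph{Multiplier Methods.}
In deterministic optimization, multipliers are the classical way to avoid large penalties \cite{Hestenes}. An ALS step is a step of the proximal method of multipliers \cite{Rock} for a random constraint. Keeping one dual variable per sampled block, as we do in Section~\ref{sec:sampling}, is common in stochastic primal--dual methods \cite{SPDHG}. To our knowledge, \eqref{eq:old} and its Kaczmarz case \cite{RAK} are the best existing guarantees for ALS.

\paragraph{Origin of the Techniques.}
The Lyapunov equation of the mean matrix is a standard tool in linear stochastic approximation with small step sizes; see, e.g., \cite{Durmus}. We avoid any step size restriction by charging the second-order term to the decrease of the Euclidean norm. A similar estimate appears in \cite{DD1} for symmetric contractions. Adding a cross term to an energy is the basic idea of hypocoercivity \cite{Villani,DMS}, where Schur complements were used in \cite{BFLS}. Lemma~\ref{lem:matrix} is modelled on the resolvent bound of Davies and Simon \cite{DS}, which is linear in the dimension. We replace the dimension by the number of weakly damped directions, and we use their triangular matrix in Proposition~\ref{prop:p}.

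\subsection{Notation}
We write $\|x\|_X^2=x^\top Xx$ and $t_+=\max\{t,0\}$. The spectral norm and the pseudoinverse of $X$ are $\|X\|$ and $X^\dagger$, and $\He(X)=(X+X^*)/2$. The eigenvalues of a symmetric matrix are listed increasingly as $\lambda_1\le\lambda_2\le\cdots$. Sketches are drawn independently from a distribution $\mathcal D$ on $\R^{m\times p}$, and a bar over a random matrix denotes its mean. We exclude only the trivial case in which $A^\top S=0$ almost surely (a.s.).

\paragraph{Contributions.}
\begin{itemize}
\item We identify a constant $\nu$ that gives both upper and lower bounds for ALS on every instance (Theorem~\ref{thm:main}). The upper bound contains \eqref{eq:old} as a special case and needs no nondegeneracy assumption.
\item We prove $\mu\le\nu\le\sqrt\mu$ and $1/\sigma\le1/\nu\le1/\sigma+3/\mu_z$, where $\sigma$ is the least eigenvalue of an explicit Schur complement (Theorem~\ref{thm:size}). The order $\sqrt\mu$ is attained by the augmented Kaczmarz method of \cite{ALS,RAK}.
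\item With a separate multiplier for each sketch, $\sigma$ equals the SP constant at every penalty. The resulting rate holds for all nondecreasing penalty sequences (Theorem~\ref{thm:separate}). No such sequence lets ALS halve the worst-case error faster than SP by more than a constant factor (Proposition~\ref{prop:ceiling}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:methods} writes the methods as random linear recursions. Section~\ref{sec:conv} contains the convergence theory. Section~\ref{sec:sampling} treats two classes of sketch distributions, and Section~\ref{sec:special} computes the rates of specific methods. A matrix inequality is proved in the appendix.

\section{Lagrangian Penalty Approaches}\label{sec:methods}
\subsection{Augmented Lagrangian Sketching (ALS)}
Fix a $p\times p$ matrix $G\succ0$ and a starting pair $(x_0,z_0)$. Step $k$ of ALS draws $S\sim\mathcal D$ and sets
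\begin{equation}\label{eq:als}
\begin{aligned}
z_{k+1}&=\big(\rho_k^{-1}G+S^\top AB^{-1}A^\top S\big)^{-1}\big(S^\top(Ax_k-b)+\rho_k^{-1}Gz_k\big),\\
x_{k+1}&=x_k-B^{-1}A^\top Sz_{k+1}.
\end{aligned}
\end{equation}
Unless stated otherwise, $\rho_k=\rho>0$ is fixed, as in \eqref{eq:old}. We call a penalty sequence \emph{admissible} if $\rho_0>0$ is deterministic, $\rho_{k+1}\ge\rho_k$, and $\rho_k$ depends only on the sketches drawn before step $k$. This includes the rule $\rho_{k+1}=c\rho_k$, $c\ge1$, of \cite{ALS}.

Let $x^*$ be the $B$-projection of $x_0$ onto $\{x:S^\top(Ax-b)=0\text{ a.s.}\}$. Let $z^*$ be the $G$-projection of $z_0$ onto $\{z:A^\top Sz=0\text{ a.s.}\}$. Put
\[
\V(x,z,\rho)=\|x-x^*\|_B^2+\rho^{-1}\|z-z^*\|_G^2,\qquad \V_k=\V(x_k,z_k,\rho_k).
\]
Under the assumption of \cite{ALS}, the two sets are $\{x:Ax=b\}$ and $\{0\}$. Then $x^*$ solves \eqref{eq:problem}, $z^*=0$, and $\V_k$ is the error in \eqref{eq:old}.

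\begin{definition}\label{def:matrices}
The scaled error is $u=(e,w)$, where $e=B^{1/2}(x-x^*)$ and $w=\rho^{-1/2}G^{1/2}(z-z^*)$. Thus $\V=\|u\|^2$. Let $Y=\sqrt\rho\,B^{-1/2}A^\top SG^{-1/2}$, let $\Pi$ be the orthogonal projector onto $\Range(Y)$, and set
\[
C=Y(I+Y^\top Y)^{-1},\quad Z=CY^\top,\quad W=Y^\top C,\quad
M=\begin{pmatrix}Z&C\\-C^\top&W\end{pmatrix},\quad
P=\begin{pmatrix}Z&0\\0&W\end{pmatrix}.
\]
\end{definition}
In the notation of \cite{ALS}, our $Z$ and $W$ are $B^{-1/2}ZB^{-1/2}$ and $G^{-1/2}WG^{-1/2}$.

\begin{lemma}\label{lem:step}
A step with penalty $\rho$ maps $u$ to $u^+=(I-M)u$ a.s. Moreover, $0\preceq P\prec I$ and
\begin{equation}\label{eq:identities}
M^\top M=\He(M)=P,\qquad Z+CW^\dagger C^\top=\Pi,\qquad \Tr Z=\Tr W .
\end{equation}
Consequently,
\begin{equation}\label{eq:energy}
\|u\|^2-\|u^+\|^2=\|u^+-u\|^2=\|u\|_P^2 .
\end{equation}
\end{lemma}
\begin{proof}
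The pair $(x^*,z^*)$ is a.s.\ a fixed point of \eqref{eq:als}. Subtracting it and rescaling gives
\[
w^+=(I+Y^\top Y)^{-1}(Y^\top e+w),\qquad e^+=e-Yw^+,
\]
which is $u^+=(I-M)u$. Take a singular value decomposition of $Y$. On a singular pair with value $y>0$, both $Z$ and $W$ act as $t=y^2/(1+y^2)$, and $C$ acts as $c=y/(1+y^2)$. All three vanish on the remaining directions. Since $t^2+c^2=t$, we obtain \eqref{eq:identities}. Expanding $\|(I-M)u\|^2$ gives \eqref{eq:energy}.
\end{proof}

We have $\Null(\bar Z)=\{e:Y^\top e=0\text{ a.s.}\}$ and $\Null(\bar W)=\{w:Yw=0\text{ a.s.}\}$, and these spaces do not depend on $\rho$. By the choice of $(x^*,z^*)$, the vector $u_0$ lies in $\Range(\bar Z)\times\Range(\bar W)$. This space is a.s.\ invariant under $M$. \emph{From now on all matrices are restricted to these ranges.} Their dimensions are denoted by $r$ and $s$, so that $s\le p$. After the restriction, $\bar P\succ0$. Put
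\[
\mu_x=\lambda_1(\bar Z),\qquad \mu_z=\lambda_1(\bar W),\qquad \mu=\min\{\mu_x,\mu_z\},\qquad \mu_\infty=\lambda_1(\bar\Pi).
\]

\subsection{Penalty Sketching (PS) and Sketch \& Project (SP)}
In these coordinates, PS is $e^+=(I-Z)e$ and SP is $e^+=(I-\Pi)e$. The standard argument of \cite{GR} gives, for PS,
\begin{equation}\label{eq:ps}
(1-\mu_x)^{2k}\le\sup_{\|e_0\|=1}\E\|e_k\|^2\le(1-\mu_x)^k .
\end{equation}
Indeed, the upper bound follows from $(I-Z)^2\preceq I-Z$. The lower bound follows from $\E e_k=(I-\bar Z)^ke_0$ and Jensen's inequality. The same bounds hold for SP with $\mu_\infty$ in place of $\mu_x$.

\section{Convergence Theory}\label{sec:conv}
The bound \eqref{eq:old} follows from \eqref{eq:energy} and uses only the symmetric part $\bar P$ of $\bar M$. The block $\bar C$ does not affect the error after one step. Over many steps, however, it can move error from weakly damped directions to strongly damped ones. The following constants measure this effect.

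\begin{definition}\label{def:nu}
Let $Q$ be the solution of $\bar M^\top Q+Q\bar M=2I$. Define
\[
\nu=\frac1{\|Q\|},\qquad \Sigma=\bar Z+\bar C\bar W^{-1}\bar C^\top,\qquad \sigma=\lambda_1(\Sigma),\qquad \Phi_k=\sup_{\V_0=1}\E[\V_k].
\]
Let $\alpha$ be the smallest real part of an eigenvalue of $\bar M$.
\end{definition}
Since $\mu I\preceq\He(\bar M)\prec I$, we have $\mu\le\alpha<1$. Hence the unique solution of $\bar M^\top X+X\bar M=R$ is
\begin{equation}\label{eq:lyap}
X=\int_0^\infty\exp(-t\bar M^\top)\,R\,\exp(-t\bar M)\,dt .
\end{equation}
In particular $Q\succ0$, and $u^\top Q\bar Mu=\|u\|^2$ for all $u$.

\begin{lemma}\label{lem:one}
Let $X$ be symmetric with $X\preceq cI$, where $c\ge0$. For every fixed $u$,
\[
\E[(u^+)^\top Xu^+]\le u^\top Xu-2u^\top X\bar Mu+c\|u\|_{\bar P}^2 .
\]
If $X\succeq0$, the left side is also at least $u^\top Xu-2u^\top X\bar Mu$.
\end{lemma}
\begin{proof}
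The left side equals $u^\top Xu-2u^\top X\bar Mu+\E[(Mu)^\top X(Mu)]$, and $\E\|Mu\|^2=\|u\|_{\bar P}^2$.
\end{proof}

The next lemma provides an explicit substitute for $Q$.

\begin{lemma}\label{lem:cross}
Let $K=\bar C\bar W^{-1}$. For $u=(e,w)$ put $g=\Sigma^{-1}Kw$, and let $N$ be the symmetric matrix with $u^\top Nu=e^\top\Sigma^{-1}e-2e^\top g$. Then
\begin{enumerate}
\item[(a)] $\|g\|_\Sigma^2\le\|w\|^2/\mu_z$;
\item[(b)] $-\mu_z^{-1}I\preceq N\preceq(\sigma^{-1}+\mu_z^{-1})I$;
\item[(c)] $u^\top N\bar Mu\ge\|u\|^2-2\mu_z^{-1}\|u\|_{\bar P}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of $\Sigma$,
\begin{equation}\label{eq:gnorm}
\|g\|_\Sigma^2=\|\bar Z^{1/2}g\|^2+\|\bar W^{-1/2}\bar C^\top g\|^2 .
\end{equation}
Therefore $\|g\|_\Sigma^2=g^\top\bar C\bar W^{-1}w\le\|g\|_\Sigma\|\bar W^{-1/2}w\|$, which gives (a).

Next, $u^\top Nu=\|\Sigma^{-1}e-g\|_\Sigma^2-\|g\|_\Sigma^2$. By (a), this lies between $-\|w\|^2/\mu_z$ and $(\|e\|/\sqrt\sigma+\|w\|/\sqrt{\mu_z})^2$. The Cauchy--Schwarz inequality now gives (b).

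For (c), note that
\[
Nu=(\Sigma^{-1}e-g,\ -K^\top\Sigma^{-1}e),\qquad \bar Mu=(\bar Ze+\bar Cw,\ \bar Ww-\bar C^\top e).
\]
Since $K\bar W=\bar C$ and $\bar Z+K\bar C^\top=\Sigma$, their inner product is
\[
u^\top N\bar Mu=\|e\|^2-g^\top(\bar Ze+\bar Cw).
\]
By \eqref{eq:gnorm}, Cauchy--Schwarz and (a),
\[
|g^\top(\bar Ze+\bar Cw)|\le\|g\|_\Sigma\|u\|_{\bar P}\le\mu_z^{-1/2}\|w\|\,\|u\|_{\bar P}.
\]
Now use $\|e\|^2=\|u\|^2-\|w\|^2$ and $\|w\|^2\le\|u\|_{\bar P}^2/\mu_z$.
\end{proof}

For lower bounds at large $k$, we need an eigenvalue of $\bar M$ with small real part.

\begin{lemma}\label{lem:alpha}
\textup{(a)} We always have $\alpha\le(48s+8)\nu\le56p\nu$.
\textup{(b)} If $4\sigma\le\mu_z$, then $\alpha\le\sigma(1+4\sigma/\mu_z)$.
\end{lemma}
\begin{proof}
(a) We claim that $\bar Z$ has at most $s$ eigenvalues smaller than $\alpha$. This is clear if $r\le s$. Otherwise consider the symmetric matrix
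\[
H(t)=\diag(I,-I)\,(\bar M-tI)=\begin{pmatrix}\bar Z-tI&\bar C\\ \bar C^\top&tI-\bar W\end{pmatrix}.
\]
At $t=0$ it is positive definite on a subspace of codimension $s$, so $\lambda_{s+1}(H(0))>0$. At $t_1=\lambda_{s+1}(\bar Z)$ it is negative semidefinite on a subspace of dimension $s+1$, so $\lambda_{s+1}(H(t_1))\le0$. Hence $H(t)$ is singular for some $t\in(0,t_1]$. This $t$ is an eigenvalue of $\bar M$, so $\alpha\le t_1$, as claimed.

It follows that $\He(\bar M)=\diag(\bar Z,\bar W)$ has at most $2s$ eigenvalues smaller than $\alpha$. Lemma~\ref{lem:matrix} with $d=2s$ and \eqref{eq:lyap} give $\|Q\|\le2(24s+4)/\alpha$.

(b) For $0\le t<\mu_z$, the matrix $\bar M-tI$ is singular exactly when $\Sigma(t)-tI$ is, where
\[
\Sigma(t)=\bar Z+\bar C(\bar W-tI)^{-1}\bar C^\top\preceq(1-t/\mu_z)^{-1}\Sigma .
\]
Put $\delta=\sigma/\mu_z\le1/4$ and $t_0=\sigma(1+4\delta)\le\mu_z/2$. Then
\[
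t_0(1-t_0/\mu_z)=\sigma\big[1+4\delta-\delta(1+4\delta)^2\big]\ge\sigma .
\]
Thus $\lambda_1(\Sigma(t))-t$ is positive at $0$ and nonpositive at $t_0$. So $\bar M$ has an eigenvalue in $(0,t_0]$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider ALS with any $A$, $B$, $G$, $\mathcal D$ and any fixed $\rho>0$. For all $\theta\in[0,1]$ and $k\ge1$,
\begin{equation}\label{eq:theta}
\E[\V_k]\le(1+\theta)\Big(1-\mu-\frac{2\theta}{1+\theta}(\nu-\mu)\Big)^k\,\V_0 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:two}
\max\big\{1-2\nu k,\ (1-56p\nu)_+^{2k}\big\}\ \le\ \Phi_k\ \le\ 2(1-\nu)^k
\end{equation}
and
\begin{equation}\label{eq:sum}
\frac1{2\nu}\ \le\ \sup_{\V_0=1}\ \sum_{k=0}^\infty\E[\V_k]\ \le\ \frac1\nu .
\end{equation}
In particular, the least $k$ with $\Phi_k\le1/2$ lies between $1/(4\nu)$ and $\lceil(\ln4)/\nu\rceil$.
\end{theorem}
\begin{proof}
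Let $\Ly(u)=\|u\|^2+\theta\nu\|u\|_Q^2$, so that $\|u\|^2\le\Ly(u)\le(1+\theta)\|u\|^2$. Apply \eqref{eq:energy} to the first term. Apply Lemma~\ref{lem:one}, with $X=\theta\nu Q$ and $c=\theta$, to the second. This gives
\begin{equation}\label{eq:drift}
\E[\Ly(u^+)]\le\Ly(u)-(1-\theta)\|u\|_{\bar P}^2-2\theta\nu\|u\|^2
\le\Big(1-\frac{(1-\theta)\mu+2\theta\nu}{1+\theta}\Big)\Ly(u).
\end{equation}
Iterating proves \eqref{eq:theta}, and $\theta=1$ gives the upper bound in \eqref{eq:two}. Summing the first inequality of \eqref{eq:drift} with $\theta=1$ gives $2\nu\sum_k\E\|u_k\|^2\le2\|u_0\|^2$. This is the upper bound in \eqref{eq:sum}.

For the lower bounds, let $u_0$ be a unit eigenvector of $Q$ for the eigenvalue $1/\nu$. The second part of Lemma~\ref{lem:one} yields
\[
\frac1\nu\,\E\|u_k\|^2\ \ge\ \E\|u_k\|_Q^2\ \ge\ \frac1\nu-2\sum_{j<k}\E\|u_j\|^2 .
\]
Letting $k\to\infty$ completes the proof of \eqref{eq:sum}. Using $\|u_j\|\le1$ instead gives $\Phi_k\ge1-2\nu k$. Finally, $\E u_k=(I-\bar M)^ku_0$ for every $u_0$, and the spectral radius of $I-\bar M$ is at least $1-\alpha$. By Jensen's inequality,
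\begin{equation}\label{eq:alphalow}
\Phi_k\ge\|(I-\bar M)^k\|^2\ge(1-\alpha)^{2k}.
\end{equation}
Lemma~\ref{lem:alpha}(a) completes the proof.
\end{proof}

The choice $\theta=0$ recovers \eqref{eq:old}. Any better exponent requires a prefactor above one, because $\Phi_1=1-\mu$. The theorem in \cite{ALS} also bounds the sketched loss $f_k=\frac12\|u_k\|_{\bar P}^2$. With $\eta=\|\bar P\|$, we now obtain $\E[f_k]\le\eta(1-\nu)^k\V_0$. The next theorem shows how large the improvement is.

\begin{theorem}\label{thm:size}
We have
\[
\mu\le\nu\le\sqrt\mu,\qquad \frac1\sigma\le\frac1\nu\le\frac1\sigma+\frac3{\mu_z},\qquad \mu_x\le\sigma\le\mu_\infty .
\]
\end{theorem}
\begin{proof}
Let $v$ be a unit eigenvector of $Q$ for $1/\nu$. Then $1=v^\top Q\bar Mv=\|v\|_{\bar P}^2/\nu$, so $\nu\ge\mu$. From $\|u\|^2=u^\top Q\bar Mu$ we also get
\begin{equation}\label{eq:smin}
\|\bar Mu\|\ge\nu\|u\|\qquad\text{for all }u .
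\end{equation}
Since $\|\bar Mu\|^2\le\E\|Mu\|^2=\|u\|_{\bar P}^2$, this gives $\nu^2\le\mu$. For $u=(e,\bar W^{-1}\bar C^\top e)$ we have $\bar Mu=(\Sigma e,0)$, so \eqref{eq:smin} gives $\nu\le\sigma$ as well.

Let $X=N+2\mu_z^{-1}I$. Lemma~\ref{lem:cross}(c) says that $\bar M^\top X+X\bar M\succeq2I$. By \eqref{eq:lyap} and Lemma~\ref{lem:cross}(b),
\[
Q\preceq X\preceq(\sigma^{-1}+3\mu_z^{-1})I .
\]

Clearly $\Sigma\succeq\bar Z$. Finally, $\Range(C^\top)=\Range(W)$, and therefore
\[
e^\top\bar C\bar W^{-1}\bar C^\top e=\max_w\E\big[2e^\top Cw-w^\top Ww\big]\le\E\big[e^\top CW^\dagger C^\top e\big].
\]
By \eqref{eq:identities}, $\Sigma\preceq\bar\Pi$.
\end{proof}

\begin{remark}
The inequality $\nu\ge\mu$ is strict unless $\alpha=\mu$. Indeed, $\mu^{-1}I-Q$ is given by \eqref{eq:lyap} with $R=2(\bar P-\mu I)/\mu\succeq0$. If it has a null vector $u$, then $\exp(-t\bar M)u\in\Null(\bar P-\mu I)$ for all $t\ge0$. The complex span of this trajectory contains an eigenvector of $\bar M$, and its eigenvalue has real part $\mu$.
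\end{remark}

The factor $p$ in \eqref{eq:two} has the right order.

\begin{proposition}\label{prop:p}
For every $p\ge2$ there is an instance with sketch size $p$ such that $\limsup_k\Phi_k^{1/k}\le1-3(p-1)\nu$.
\end{proposition}
\begin{proof}
Let $\ell=p-1$. Let $T=\mathbf1\mathbf1^\top+\Omega\in\R^{2\ell\times2\ell}$, where $\Omega_{ij}=\operatorname{sign}(j-i)$. This matrix is upper triangular with unit diagonal. The matrix $\He(T^{-1})=T^{-\top}\mathbf1\mathbf1^\top T^{-1}$ has rank one and trace $2\ell$. Hence the least singular value of $T$ is at most $1/(2\ell)$.

Reversal of the coordinates fixes $\mathbf1$ and anticommutes with $\Omega$. In an orthonormal basis of $\ell$ odd vectors followed by $\ell$ even vectors, we therefore have
\[
T=\begin{pmatrix}0&C_0\\-C_0^\top&hh^\top\end{pmatrix}
\]
for some $h\in\R^\ell$. The block $C_0$ is invertible because $T$ is.

Append a primal coordinate with unit vector $a$ and a dual coordinate with unit vector $a'$, and extend $C_0$ and $h$ by zeros. Take $A=B=G=I_p$ and $\rho=1$, so that $Y=S$. Let $S$ be one of
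\[
3\epsilon C_0,\qquad \pm\sqrt{3\epsilon}\,ah^\top,\qquad a(a')^\top,
\]
each with probability $1/3$ and with a uniform sign in the second case. Then $\bar P\succ0$ on $\R^{2p}$ for $\epsilon>0$. Call the original $2\ell$ coordinates the leading block. In the three cases, the leading block of $M$ is, up to $\mathcal O(\epsilon^2)$,
\begin{equation}\label{eq:blocks}
3\epsilon\begin{pmatrix}0&C_0\\-C_0^\top&0\end{pmatrix},\qquad
3\epsilon\begin{pmatrix}0&0\\0&hh^\top\end{pmatrix},\qquad 0 .
\end{equation}
Because of the random sign, $\bar M$ does not couple the leading block to the appended coordinates. Its leading block is $\epsilon T+\mathcal O(\epsilon^2)$, so \eqref{eq:smin} gives $\nu\le\epsilon/(2\ell)+\mathcal O(\epsilon^2)$.

We have $\Phi_k=\|\mathcal T_\epsilon^k(I)\|$, where $\mathcal T_\epsilon(X)=\E[(I-M)^\top X(I-M)]$. The random sign cancels the odd powers of $\sqrt\epsilon$, so $\mathcal T_\epsilon$ is analytic at $\epsilon=0$. The map $\mathcal T_0$ acts separately on the four blocks of $X$. It fixes the leading block. It strictly contracts the other three, because in the third case $I-M$ has norm $2^{-1/2}$ on the appended coordinates. Thus $1$ is a semisimple eigenvalue of $\mathcal T_0$, and all its other eigenvalues lie in the open unit disc.

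The eigenvalues that split from a semisimple eigenvalue $1$ have the form $1+\epsilon\xi+o(\epsilon)$, where $\xi$ is an eigenvalue of the derivative compressed by the eigenprojection \cite[Section II.2.3]{Kato}. By \eqref{eq:blocks}, this compression is $X\mapsto-T^\top X-XT$, whose only eigenvalue is $-2$. So $\mathcal T_\epsilon$ has spectral radius $1-2\epsilon+o(\epsilon)$. For small $\epsilon$ this is at most $1-3\ell\nu$.
\end{proof}

We turn to the Ces\`aro averages $\bar x_k=\frac1k\sum_{j<k}x_j$ and $\bar z_k=\frac1k\sum_{j<k}z_j$, for which \cite{ALS} proves the bound $\V_0/(\mu k)$.

\begin{theorem}\label{thm:cesaro}
For all $k\ge1$, we have $\E[\V(\bar x_k,\bar z_k,\rho)]\le6\V_0/(\nu k)^2$.
\end{theorem}
\begin{proof}
Let $\|u_0\|=1$, and let $M_j$ be the matrix of step $j$. As in Polyak and Juditsky \cite{PJ}, write
\[
\bar M\sum_{j<k}u_j=u_0-u_k-\sum_{j<k}(M_j-\bar M)u_j .
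\]
The last sum consists of martingale differences. By \eqref{eq:energy}, its second moment is at most $\sum_{j<k}\E\|M_ju_j\|^2=1-t$, where $t=\E\|u_k\|^2$. The right side therefore has $L^2$ norm at most $1+\sqrt t+\sqrt{1-t}\le1+\sqrt2<\sqrt6$. Now apply \eqref{eq:smin}.
\end{proof}

Theorem~\ref{thm:size} gives $\nu\le\mu_\infty$, so with a fixed penalty ALS needs at least $1/(4\mu_\infty)$ steps to halve its worst-case error. Increasing the penalty does not remove this limit, even for the primal error alone.

\begin{proposition}\label{prop:ceiling}
There is a starting pair with $z_0=0$ and $\|x_0-x^*\|_B=1$ such that, for every admissible penalty sequence, $\E\|x_k-x^*\|_B^2\ge(1-\sqrt{k\mu_\infty})_+^2$.
\end{proposition}
\begin{proof}
Let $e_0$ be a unit eigenvector of $\bar\Pi$ for $\mu_\infty$. Raising $\rho$ does not increase $\V$, so \eqref{eq:energy} gives $\sum_j\|e_{j+1}-e_j\|^2\le1$. Also, $e_{j+1}-e_j$ lies in the range of the projector $\Pi_j$ of step $j$, which does not depend on $\rho_j$. By Cauchy--Schwarz,
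\[
|e_0^\top(e_k-e_0)|^2\le\sum_{j<k}\|\Pi_je_0\|^2 .
\]
The right side has mean $k\mu_\infty$. Hence $\E[e_0^\top e_k]\ge1-\sqrt{k\mu_\infty}$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Sampling Techniques}\label{sec:sampling}
The constant $\sigma$ lies between the PS constant $\mu_x$ and the SP constant $\mu_\infty$. We describe a class of distributions at each end.

\paragraph{Symmetric Sketching.}
Suppose that $S$ and $-S$ have the same law, as for centered Gaussian sketches. Then $\bar C=0$, so $\sigma=\mu_x$ and $\nu=\alpha=\mu$. By \eqref{eq:alphalow}, $\Phi_k\ge(1-\mu)^{2k}$. For these sketches, the exponent in \eqref{eq:old} is sharp within a factor of two.

\paragraph{Sketching with Separate Multipliers.}
Let $S_1,\dots,S_q$ be sketches with $A^\top S_i\ne0$, probabilities $\pi_i>0$ and weights $G_i\succ0$. Run \eqref{eq:als} with
\[
G=\diag(G_1,\dots,G_q),\qquad S=[\,0\ \cdots\ 0\ \ S_i\ \ 0\ \cdots\ 0\,]\ \text{ with probability }\pi_i,
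\]
where $S_i$ occupies the $i$th block. A step reads and changes only the $i$th block of $z$. It therefore costs as much as a step with $S_i$ alone, although $q$ multipliers must be stored. The padding has no effect on PS or SP. Let $\delta_i$ be the least nonzero singular value of $B^{-1/2}A^\top S_iG_i^{-1/2}$, and put
\[
\beta(\rho)=\max_i\frac1{\pi_i}\Big(1+\frac1{\rho\delta_i^2}\Big),\qquad
\gamma(\rho)=\Big(\frac1{\mu_\infty}+3\beta(\rho)\Big)^{-1}.
\]

\begin{theorem}\label{thm:separate}
With separate multipliers, $\sigma=\mu_\infty$ and $\gamma(\rho)\le\nu\le\mu_\infty$ for every fixed $\rho>0$. Moreover, for every admissible penalty sequence,
\[
\E[\V_k]\le2.2\,\big(1-\gamma(\rho_0)\big)^k\,\V_0 .
\]
\end{theorem}
\begin{proof}
Let $Y_i,Z_i,C_i,W_i$ be the matrices of Definition~\ref{def:matrices} for $(S_i,G_i)$. Then $\bar W=\diag(\pi_iW_i)$ and $\bar C=[\pi_1C_1\ \cdots\ \pi_qC_q]$. Hence $1/\mu_z=\beta(\rho)$. By \eqref{eq:identities} and the singular value decomposition of $Y_i$,
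\begin{equation}\label{eq:sep}
\Sigma=\sum_i\pi_i\big(Z_i+C_iW_i^\dagger C_i^\top\big)=\bar\Pi,\qquad
Kw=\sum_iC_iW_i^\dagger w^{(i)}=\sum_i(Y_i^\dagger)^\top w^{(i)},
\end{equation}
where $w^{(i)}$ is the $i$th block of $w$. The first claim now follows from Theorem~\ref{thm:size}.

For the second claim, write $\beta=\beta(\rho_0)$, $\gamma=\gamma(\rho_0)$ and $a=\mu_\infty^{-1}+5\beta$. For $\rho\ge\rho_0$ define $\Ly_\rho(x,z)=u^\top Nu+a\|u\|^2$, where $u$ and $N$ are formed with penalty $\rho$. Since $\beta(\rho)\le\beta$, Lemma~\ref{lem:cross}(b) gives
\begin{equation}\label{eq:equiv}
\gamma^{-1}\|u\|^2\le(\mu_\infty^{-1}+4\beta)\|u\|^2\le\Ly_\rho\le2\gamma^{-1}\|u\|^2 .
\end{equation}
Consider one step with penalty $\rho$. By Lemmas~\ref{lem:one} and~\ref{lem:cross},
\[
\E[(u^+)^\top Nu^+]\le u^\top Nu-2\|u\|^2+a\|u\|_{\bar P}^2 .
\]
Together with \eqref{eq:energy} and \eqref{eq:equiv}, this yields
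\begin{equation}\label{eq:sepdrift}
\E[\Ly_\rho(x^+,z^+)]\le\Ly_\rho(x,z)-2\|u\|^2\le(1-\gamma)\Ly_\rho(x,z).
\end{equation}

It remains to control a change of penalty. Fix $(x,z)$ and let $\tau=\rho_0/\rho\in(0,1]$. Let $\hat w$ and $\hat g$ be the values of $w$ and $g=\Sigma^{-1}Kw$ at $\rho_0$. By \eqref{eq:sep}, $\Sigma$ does not depend on $\rho$, while $K$ and $w$ are both proportional to $\rho^{-1/2}$. Thus
\[
\Ly_\rho=e^\top\Sigma^{-1}e+a\|e\|^2+\tau\big(a\|\hat w\|^2-2e^\top\hat g\big).
\]
Lemma~\ref{lem:cross}(a) gives $|e^\top\hat g|\le\sqrt{\beta/\mu_\infty}\,\|e\|\,\|\hat w\|$. Minimizing over $\|\hat w\|$ and using \eqref{eq:equiv}, we get
\[
\frac{\partial\Ly_\rho}{\partial\tau}\ge-\frac{\beta\|e\|^2}{a\mu_\infty}
\ge-\frac{\beta\mu_\infty^{-1}}{(\mu_\infty^{-1}+4\beta)^2}\,\Ly_\rho\ge-\frac{\Ly_\rho}{16}.
\]
So $\exp(\rho_0/(16\rho))\,\Ly_\rho(x,z)$ is nonincreasing in $\rho\ge\rho_0$.

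Let $\Psi_k=\exp(\rho_0/(16\rho_k))\,\Ly_{\rho_k}(x_k,z_k)$. Apply \eqref{eq:sepdrift} conditionally on the past, and then raise the penalty from $\rho_k$ to $\rho_{k+1}$. This gives $\E[\Psi_{k+1}]\le(1-\gamma)\E[\Psi_k]$. The claim follows from \eqref{eq:equiv} and $2\exp(1/16)<2.2$.
\end{proof}

In particular, $\gamma(\rho_0)\ge\mu_\infty/4$ whenever $\beta(\rho_0)\le1/\mu_\infty$. By Proposition~\ref{prop:ceiling}, halving the worst-case error then takes $\Theta(1/\mu_\infty)$ steps under every admissible penalty sequence.

\section{Special Cases}\label{sec:special}

\paragraph{Augmented Stochastic Descent.}
Let $p=1$. This covers all the methods of \cite{ALS} that use independent vector sketches. Here $\mu_z=\Tr\bar Z$, and $\Sigma-\bar Z$ has rank at most one. For $r\ge2$, interlacing gives $\sigma\le\lambda_2(\bar Z)\le\mu_z/(r-1)$. For $r\ge5$, Theorems~\ref{thm:main} and~\ref{thm:size}, Lemma~\ref{lem:alpha}(b) and \eqref{eq:alphalow} therefore give
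\[
\Big(1-\frac{r+3}{r-1}\,\sigma\Big)^{2k}\le\Phi_k\le2\Big(1-\frac{r-1}{r+2}\,\sigma\Big)^k .
\]
Thus $\sigma$ determines the rate of these methods about as precisely as $\mu_x$ determines that of PS in \eqref{eq:ps}.

\paragraph{Augmented Kaczmarz.}
Let $A$ have unit rows $a_i^\top$, sampled uniformly, and let $B=I$ and $G=1$. Put $t=\rho/(1+\rho)$ and $\bar a=\frac1m\sum_ia_i$. Then $\bar Z=tA^\top A/m$, $\bar W=t$ and $\bar C=\sqrt{t(1-t)}\,\bar a$, so
\[
\Sigma=\frac tm\,A^\top A+(1-t)\,\bar a\bar a^\top .
\]
The rate in \cite{ALS,RAK} uses only the first term. For example, take the two rows $(\epsilon,\pm\sqrt{1-\epsilon^2})$ and $t=\epsilon^2\le1/2$. Then $\mu=\mu_x=\epsilon^4$, $\mu_z=\epsilon^2$ and $\sigma=\epsilon^2(1-\epsilon^2)$. Theorem~\ref{thm:size} gives
\[
\nu\ge\epsilon^2/5=\sqrt\mu/5 .
\]
ALS halves the error in $\mathcal O(\epsilon^{-2})$ steps, whereas PS needs $\Omega(\epsilon^{-4})$ steps by \eqref{eq:ps}. This also shows that $\nu\le\sqrt\mu$ is sharp up to a constant.

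\paragraph{Augmented Kaczmarz with Separate Multipliers.}
In the same setting, keep one multiplier per row. When row $i$ is drawn, the update is
\[
z^{(i)}\leftarrow\frac{\rho(a_i^\top x-b_i)+z^{(i)}}{1+\rho},\qquad x\leftarrow x-z^{(i)}a_i .
\]
Let $1/\kappa$ be the least nonzero eigenvalue of $A^\top A$. Then $\sigma=\mu_\infty=1/(m\kappa)$ and $\mu_z=t/m$. For every such $A$ and every $\rho>0$,
\begin{equation}\label{eq:kac}
\Big(1-\frac{14}{D}\Big)_+^{2k}\le\Phi_k\le2\Big(1-\frac1D\Big)^k,\qquad
D=\frac1\sigma+\frac3{\mu_z}=m\Big(\kappa+3+\frac3\rho\Big).
\end{equation}
The upper bound follows from $\nu\ge1/D$. For the lower bound, by \eqref{eq:alphalow} it suffices to show that $\alpha D\le14$. If $4\sigma\le\mu_z$, then $\alpha\le2\sigma$ by Lemma~\ref{lem:alpha}(b), and $D\le7/(4\sigma)$. Otherwise $D\le7/\mu_z$, and $\alpha\le\Tr\bar M/(r+m)=2t/(r+m)\le2\mu_z$.

Suppose that $\kappa\ge1$, which always holds when $A$ has full row rank. Then the time scale of \eqref{eq:old}, and the true time scale of PS, is
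\[
1/\mu=1/\mu_x=m\kappa\,(1+1/\rho).
\]
So \eqref{eq:kac} turns a product into a sum. For every $\rho\ge1/\kappa$ we have $D\le7m\kappa$, and ALS matches randomized Kaczmarz up to a constant. At $\rho=1/\kappa$, the earlier time scale exceeds $m\kappa^2$.

\paragraph{Augmented Coordinate Descent.}
Let $A=B\succ0$ have unit diagonal. Sample coordinates uniformly, with one multiplier per coordinate and $G_i=1$. The scaled recursion is then the preceding one for the matrix $A^{1/2}$. Hence \eqref{eq:kac} holds with $\kappa=1/\lambda_1(A)$.

\section{Conclusion}
For independent sketches and a fixed penalty, $\nu$ determines the worst-case total squared error of ALS within a factor of two. It determines the halving time within an absolute constant, and the asymptotic rate within a factor of order $p$, which cannot be reduced. The multiplier can give a quadratic gain over PS and can recover the SP rate at small penalties. It cannot shorten the worst-case halving time of SP by more than a constant factor.

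\paragraph{Extension.}
Our proofs use a mean iteration matrix, so they do not cover the greedy and capped rules of \cite{ALS}, whose sketches depend on the iterate. Sharp rates for those rules remain open. So does an analogue of Theorem~\ref{thm:separate} for varying penalties with a shared multiplier.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:matrix}
Let $T$ be a real square matrix with $\He(T)\succ0$ whose eigenvalues all have real part at least $\alpha>0$. Suppose that at most $d$ eigenvalues of $\He(T)$ are smaller than $\alpha$. Then, for every real vector $u$,
\[
\int_0^\infty\|\exp(-tT)u\|^2\,dt\le\frac{12d+4}{\alpha}\,\|u\|^2 .
\]
\end{lemma}
\begin{proof}
For $\omega\in\R$ let $F=F(\omega)=(T+\mathrm i\omega I)^{-1}$. Then $\He(F)=F^*\He(T)F\succ0$. We first show that
\begin{equation}\label{eq:res}
\|\He(F)\|\le\Lambda_0:=(6d+2)/\alpha .
\end{equation}
Let $\Lambda=\|\He(F)\|$ and let $v$ be a corresponding unit eigenvector, so that $\He(F)\succeq\Lambda vv^*$. Work in an orthonormal basis in which $F$ is upper triangular. Its diagonal entries have modulus at most $1/\alpha$. Hence the weights $\alpha\Lambda|v_j|^2$ are at most $1$, and their sum is $\alpha\Lambda$.

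Scan the indices in order, closing an interval as soon as its weight reaches $2$. This produces $L$ intervals with weights in $[2,3)$ and a remainder of weight less than $2$. Thus $\alpha\Lambda<3L+2$, and it suffices to prove $L\le2d$. We may assume $L\ge1$.

Let the columns of $V$ be the normalized restrictions of $v$ to the $L$ intervals. Then $V^*V=I$, and $F_1=V^*FV$ is upper triangular. Since $\He(F)\succeq\Lambda vv^*$, each diagonal entry of $F_1$ has real part at least $2/\alpha$. So $F_1$ is invertible and
\[
\Tr\He(F_1^{-1})\le L\alpha/2 .
\]
Put $U=FVF_1^{-1}$. Then $V^*U=I$, so $\|Uy\|\ge\|y\|$ for all $y$. Also
\[
U^*(T+\mathrm i\omega I)U=U^*VF_1^{-1}=F_1^{-1},
\]
and hence $\He(F_1^{-1})=U^*\He(T)U\succeq0$. Consider the vectors $y$ for which $Uy$ is orthogonal to all eigenvectors of $\He(T)$ with eigenvalue below $\alpha$. They form a subspace of codimension at most $d$, on which $y^*\He(F_1^{-1})y\ge\alpha\|y\|^2$. Therefore $\alpha(L-d)\le L\alpha/2$. This gives $L\le2d$ and proves \eqref{eq:res}.

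Now let $\varphi(t)=\exp(-tT)u$ for $t\ge0$ and $\varphi(t)=\exp(tT^\top)u$ for $t<0$. This function is continuous and decays exponentially. Its Fourier transform is $\hat\varphi(\omega)=2\He(F(\omega))u=\mathcal O(\omega^{-2})$. Fourier inversion at $t=0$ gives $\frac1{2\pi}\int\hat\varphi\,d\omega=u$. By \eqref{eq:res}, $\|\hat\varphi(\omega)\|^2\le2\Lambda_0\,u^\top\hat\varphi(\omega)$. Plancherel's theorem now yields
\[
\int_0^\infty\|\exp(-tT)u\|^2\,dt\le\frac1{2\pi}\int_\R\|\hat\varphi(\omega)\|^2\,d\omega\le2\Lambda_0\|u\|^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALS} M.~S. Morshed. ALS: Augmented Lagrangian sketching methods for linear systems. arXiv:2208.06152, 2022.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
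\bibitem{Kpp} M.~Derezi\'nski, D.~Needell, E.~Rebrova, and J.~Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
\bibitem{ReBlocK} G.~Goldshlager, J.~Hu, and L.~Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.
\bibitem{DD1} M.~Derezi\'nski and X.~Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
\bibitem{DD2} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem{Acc} R.~M. Gower, F.~Hanzely, P.~Richt\'arik, and S.~U. Stich. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. In \emph{NeurIPS}, 2018.
\bibitem{Hestenes} M.~R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 4:303--320, 1969.
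\bibitem{Rock} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.
\bibitem{SPDHG} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 28:2783--2808, 2018.
\bibitem{RAK} M.~S. Morshed. Penalty \& augmented Kaczmarz methods for linear systems \& linear feasibility problems. arXiv:2205.08085, 2022.
\bibitem{Durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai. On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning. arXiv:2102.00185, 2021.
\bibitem{Villani} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202(950), 2009.
\bibitem{DMS} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367:3807--3828, 2015.
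\bibitem{BFLS} E.~Bernard, M.~Fathi, A.~Levitt, and G.~Stoltz. Hypocoercivity with Schur complements. arXiv:2003.00726, 2020.
\bibitem{DS} E.~B. Davies and B.~Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory}, 141:189--213, 2006.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\end{thebibliography}

\end{document}
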